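\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hEx}{\widehat{\mathbb{E}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\perm}{\mathrm{perm}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ngt}{neg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The square of the Bayes accuracy can be attained\\ from noisy labels with unknown noise rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

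\begin{abstract}
When labels are corrupted by an unknown noise matrix, the Bayes classifier is generally unidentified. We determine how much of its accuracy can still be secured. For any number of classes, any class probabilities and any invertible noise matrix, the noisy data alone yield a random classifier whose expected balanced accuracy, once its outputs are given class names, is at least the \emph{square} of the Bayes value, up to an arbitrarily small loss. Its balanced error is therefore at most twice the optimum. No anchor points, separability or bound on the noise rates are needed. Among guarantees that do not depend on the number of classes, the square cannot be uniformly improved. The same guarantee holds relative to any hypothesis class of finite VC dimension, with polynomially many samples and calls to weighted empirical risk minimization.
\end{abstract}

\section{Introduction}

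Let $X\in\cX$ be a feature and $Y\in[K]=\{1,\dots,K\}$ its label, with $K\ge2$. A learner sees samples of $(X,Y')$, where $Y'$ is obtained by passing $Y$ through a noise matrix. If the matrix is known and invertible, loss correction recovers the Bayes classifier of $Y$ \citep{natarajan,patrini}. If it is unknown but there are two equally likely classes, the peer loss or a weighted empirical risk minimization (ERM) still recovers it \citep{menon,liuguo,bakshi}. \citet{bakshi} showed that this is the only such case: with unequal classes, or with more than two, the Bayes classifier is in general unidentified even when the class probabilities are given.

This leaves open how well one can classify in all the other cases. The usual response is to assume anchor points or a related condition that identifies the noise matrix \citep{blanchard,katz,li}. We ask what can be guaranteed with no such assumption. Many noise matrices then explain the data equally well, and their Bayes classifiers may be unrelated. Nevertheless, one rule does well for all of them at once. Our contributions are as follows, and Appendix~\ref{app:related} compares them with earlier work.

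\begin{itemize}
\item We prove a \emph{square law}. If the Bayes balanced accuracy is $A^\star$, then $(A^\star)^2$ is attainable, up to the names of the classes, with no knowledge of the noise. The bound involves neither $K$, nor the class probabilities, nor the noise level.
\item We give an algorithm that attains the law from finitely many samples, relative to the best member of a hypothesis class. It is a polynomial-time reduction to weighted binary ERM.
\item We show that the law cannot be improved, even for equally likely classes and noise matrices whose diagonal entries are the largest in every row and column.
\end{itemize}

\section{Accuracy without the noise rates}

A \emph{model} is a law $Q$ of $(X,Y,Y')$ with three properties: $Y'$ is independent of $X$ given $Y$; the probabilities $p_j=Q(Y=j)$ are positive; and the noise matrix $E_Q=[Q(Y'=y\mid Y=j)]_{y,j}$ is invertible. Given the observable law $P_{X,Y'}$, let $\cQ$ be the set of all models with $Q_{X,Y'}=P_{X,Y'}$. The class $\cQ(K,p)$ of \citet{bakshi} consists of those $Q\in\cQ$ with prior $p$ and $\det E_Q>0$.

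A \emph{classifier} is a measurable map $f$ from $\cX$ to the probability simplex $\Delta_K$, where $f_k(x)$ is the probability of output $k$. Write $Q_j(t)=\Ex_Q[t(X)\mid Y=j]$. The balanced accuracy and its Bayes value are
\[
A_Q(f)=\frac1K\sum_{j=1}^K Q_j(f_j),\qquad A^\star_Q=\sup_f A_Q(f).
\]
For equally likely classes this is ordinary accuracy.

The names of the classes cannot be learned. Permuting the clean labels together with the columns of $E_Q$ gives another member of $\cQ$, and the average of $A_Q(f)$ over these permutations is $1/K$. As in clustering, we therefore score a classifier after each of its $K$ outputs has been given a class name:
\begin{equation}\label{eq:named}
\bar A_Q(f)=\max_{\sigma:[K]\to[K]}\ \frac1K\sum_{k=1}^K Q_{\sigma(k)}(f_k)\ \le\ A_Q^\star .
\end{equation}
Two outputs may receive the same name. We write $\bar A_Q^{\perm}(f)$ when $\sigma$ must be a permutation.

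\begin{theorem}[Square law]\label{th:square}
For every $K$, every $P_{X,Y'}$ and every $\eps>0$ there is a finitely supported distribution $\Pi$ over classifiers, depending only on $P_{X,Y'}$ and $\eps$, such that
\[
\Ex_{f\sim\Pi}\,\bar A_Q(f)\ \ge\ (A_Q^\star)^2-\eps\qquad\text{for all }Q\in\cQ .
\]
In particular, if $R_Q^\star=1-A_Q^\star$, the expected balanced error is at most $2R_Q^\star-(R_Q^\star)^2+\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:square}. Its idea is as follows. Each $Q\in\cQ$ defines a Markov chain on $\cX$: classify $x$ optimally, then draw a new point from that class. The transition operator has trace $KA_Q^\star$. The class distributions of all models in $\cQ$ lie in one linear space of dimension at most $K$, so any \emph{mixture} of these operators still has rank at most $K$. Its squared Hilbert--Schmidt norm is thus at least $(\text{trace})^2/K$. We round the time reversal of the mixed chain to a random classifier with $K$ outputs, whose accuracy, averaged over the mixture, is at least this squared norm divided by $K$. A minimax argument turns the average guarantee into one for every model.

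\subsection{The attainable guarantees}

The square law does not require a consistent estimate of the noisy posterior. Let $\cH$ be a class of maps $h:\cX\to[K]$ such that, for each $j$, the sets $\{h=j\}$ have VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. A \emph{weighted ERM oracle} takes points $x_i$, real weights $c_i$ and a class $j$, and returns an $h\in\cH$ maximizing $\sum_ic_i\ind\{h(x_i)=j\}$. Let $L(Q)$ be the largest absolute entry of $(E_Q\operatorname{diag}(p))^{-1}$.

\begin{theorem}[Learning by weighted ERM]\label{th:learn}
There is an algorithm that, given $L\ge1$ and $\eps,\beta\in(0,1)$, draws
\[
n=(d+\log(1/\beta))\cdot\operatorname{poly}(K,L,1/\eps)
\]
noisy samples and uses $\operatorname{poly}(n)$ arithmetic operations, hypothesis evaluations and oracle calls. For every model $Q$ with $L(Q)\le L$, with probability at least $1-\beta$, it outputs a distribution $\Pi$ over classifiers with
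\[
\Ex_{f\sim\Pi}\,\bar A_Q(f)\ \ge\ \sup_{h\in\cH}A_Q(h)^2-\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:learn}. The severity of the noise affects the sample size, but not the accuracy that is reached. The output need not belong to $\cH$, and $\cH$ need not contain the Bayes classifier.

If the names must be distinct, the guarantees weaken but remain free of $K$ and of the noise.

\begin{proposition}[Distinct names]\label{pr:perm}
\leavevmode
\begin{enumerate}
\item[(i)] For all $f$ and $Q$, we have $1-\bar A^{\perm}_Q(f)\le\frac32(1-\bar A_Q(f))$ and $\bar A_Q^{\perm}(f)\ge\bar A_Q(f)^2$. Thus Theorems~\ref{th:square} and~\ref{th:learn} give expected balanced error, up to a permutation, at most three times the optimum plus $3\eps/2$.
\item[(ii)] Let $p$ be uniform, let $\cQ(K,p)$ be nonempty, and let $f_Q^\star$ denote a deterministic Bayes classifier of $Q$. For every $\eps>0$ there is a random model $Q'\in\cQ(K,p)$ such that $\Ex\,\bar A^{\perm}_Q(f^\star_{Q'})\ge(A_Q^\star)^3-\eps$ for all $Q\in\cQ(K,p)$.
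\end{enumerate}
\end{proposition}

This is proved in Appendix~\ref{app:technical}.

\subsection{The unattainable guarantees}

For balanced multiclass problems, the counterexample of \citet{bakshi} permutes the labels, so it costs nothing under \eqref{eq:named}. The next theorem gives an obstruction that survives naming. It also covers classifiers with $J$ outputs, for which \eqref{eq:named} is defined using maps $\sigma:[J]\to[K]$.

\begin{theorem}[Optimality of the square law]\label{th:lower}
Let $K=n_1+\dots+n_m$ with $m\ge2$ and all $n_i\ge2$, and let $p$ be uniform. There are a law $P_{X,Y'}$ and models $Q^1,\dots,Q^m\in\cQ(K,p)$ with $A^\star_{Q^i}=n_i/K$ such that every classifier $f$ with $J$ outputs satisfies
\begin{equation}\label{eq:lower}
\sum_{i=1}^m\frac{\bar A_{Q^i}(f)}{A^\star_{Q^i}}\ \le\ 1+\sum_i\frac2{n_i}+J\sum_{i<l}\frac1{n_in_l}.
\end{equation}
Each diagonal entry of each $E_{Q^i}$ is strictly the largest in its row and in its column.
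\end{theorem}

The proof is in Appendix~\ref{app:lower}. Fix the ratios $r_i=n_i/K$ and let $K\to\infty$. The right side of \eqref{eq:lower} tends to $1$, even with $J=o(K^2)$ outputs. The square law already makes the left side $\sum_ir_i^2/r_i=1$. So if Theorem~\ref{th:square} holds for all $K$ with a function $\varphi(A_Q^\star)$ in place of the square, then $\sum_i\varphi(r_i)/r_i\le1$ for all positive rationals $r_i$ with sum one. This has two consequences.

First, $\varphi(1/m)\le1/m^2$ for every $m\ge2$. This holds even for a learner who is told both $p$ and $A^\star_Q$. Second, if $\varphi(r)>r^2$ at a rational $r\in(0,1)$, then $\varphi(1-r)<(1-r)^2$. In particular, \emph{the square is the only continuous guarantee that is everywhere at least the square.}

Balancing the classes in the criterion is also necessary. Let $\kappa=\max_jp_j/\min_jp_j$.

\begin{proposition}[Ordinary error]\label{pr:imbalance}
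After naming, the classifier of Theorem~\ref{th:square} has expected misclassification probability at most $2\kappa$ times the Bayes risk, plus $K\eps$. Conversely, let $K=3$ and $p=(\frac{1-\delta}2,\frac{1-\delta}2,\delta)$ with $0<\delta<1/16$. For some $P_{X,Y'}$, there are two models in $\cQ(3,p)$ with Bayes risk at most $3\delta/2$ such that every classifier, after the best naming for each model, has average misclassification probability at least $1/8-2\delta$.
\end{proposition}

So a factor of order $\kappa$ cannot be avoided in general. The proof is in Appendix~\ref{app:technical}.

\section{Discussion}

Unknown noise rates hide the Bayes classifier, but the resulting loss is bounded by a function of the Bayes accuracy alone. If the clean problem allows $95\%$ balanced accuracy, noisy labels allow $90\%$ up to class names, for any number of classes and any invertible noise.

Our guarantees are in expectation over the draw of the classifier, and the names must come from outside the noisy data. Optimality refers to bounds that are uniform in $K$; for $K=2$ nothing is lost. We leave two questions open. One is whether the square law itself holds for $\bar A^{\perm}$. The other is the best constant $c$ in a bound of the form $c\,R^\star_Q$, which Theorems~\ref{th:square} and~\ref{th:lower} place in $[3/2,2]$.

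\begin{thebibliography}{99}
\small
\bibitem[Alon(2009)]{alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing}, 18, 2009.
\bibitem[Bakshi and Maity(2023)]{bakshi} S.~Bakshi and S.~Maity. Bayes classifier cannot be learned from noisy responses with unknown noise rates. \emph{ICLR Tiny Papers}, 2023. arXiv:2304.06574.
\bibitem[Barnum and Knill(2002)]{barnum} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{Journal of Mathematical Physics}, 43, 2002.
\bibitem[Bartlett et~al.(2019)]{bartlett} P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
\bibitem[Blanchard et~al.(2016)]{blanchard} G.~Blanchard, M.~Flaska, G.~Handy, S.~Pozzi and C.~Scott. Classification with asymmetric label noise: consistency and maximal denoising. \emph{Electronic Journal of Statistics}, 10, 2016.
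\bibitem[Cover and Hart(1967)]{cover} T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13, 1967.
\bibitem[de~Juan et~al.(2026)]{dejuan} X.~de~Juan, S.~Mazuelas, Y.~Zhu and C.~Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
\bibitem[Frenkel(2022)]{frenkel} P.~E.~Frenkel. Classical simulations of communication channels. \emph{Quantum}, 6, 2022. arXiv:2101.10985.
\bibitem[Freund and Schapire(1999)]{freund} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem[Gopalan et~al.(2022)]{gopalan} P.~Gopalan, A.~T.~Kalai, O.~Reingold, V.~Sharan and U.~Wieder. Omnipredictors. \emph{ITCS}, 2022.
\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
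\bibitem[Katz-Samuels et~al.(2019)]{katz} J.~Katz-Samuels, G.~Blanchard and C.~Scott. Decontamination of mutual contamination models. \emph{JMLR}, 20, 2019.
\bibitem[Lewis(1978)]{lewis} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.
\bibitem[Li et~al.(2021)]{li} X.~Li, T.~Liu, B.~Han, G.~Niu and M.~Sugiyama. Provably end-to-end label-noise learning without anchor points. \emph{ICML}, 2021.
\bibitem[Liu and Guo(2020)]{liuguo} Y.~Liu and H.~Guo. Peer loss functions: learning from noisy labels without knowing noise rates. \emph{ICML}, 2020.
\bibitem[Menon et~al.(2015)]{menon} A.~K.~Menon, B.~van~Rooyen, C.~S.~Ong and R.~Williamson. Learning from corrupted binary labels via class-probability estimation. \emph{ICML}, 2015.
\bibitem[Natarajan et~al.(2013)]{natarajan} N.~Natarajan, I.~Dhillon, P.~Ravikumar and A.~Tewari. Learning with noisy labels. \emph{NeurIPS}, 2013.
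\bibitem[Patrini et~al.(2017)]{patrini} G.~Patrini, A.~Rozza, A.~K.~Menon, R.~Nock and L.~Qu. Making deep neural networks robust to label noise: a loss correction approach. \emph{CVPR}, 2017.
\bibitem[Xu et~al.(2019)]{xu} Y.~Xu, P.~Cao, Y.~Kong and Y.~Wang. $L_{\mathrm{DMI}}$: a novel information-theoretic loss function for training deep nets robust to label noise. \emph{NeurIPS}, 2019.
\bibitem[Zhu et~al.(2024)]{zhu} Y.~Zhu, J.~Zhang, A.~Gangrade and C.~Scott. Label noise: ignorance is bliss. \emph{NeurIPS}, 2024.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

\textbf{Identifying the noise matrix} is possible under anchor points \citep{patrini}, irreducibility of the class distributions \citep{blanchard,katz}, or sufficiently scattered posteriors \citep{li}. Recently, \citet{dejuan} bounded the error of an estimated noise matrix without exact anchor points. Their bound requires diagonal dominance, and its bias depends on the dominance margin and on the purity of the best region for each class. We make none of these assumptions and do not estimate the matrix.

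\textbf{Learning without the noise matrix} is well understood for two classes. \citet{menon} showed that the balanced error can be minimized directly from corrupted data; see also \citet{liuguo}. The impossibility theorem of \citet{bakshi} is our starting point. For $K$ classes, \citet{xu} observed that invertible noise preserves the ranking of classifiers by the absolute determinant of their confusion matrices. That invariance concerns the determinant and does not by itself bound the accuracy. \citet{zhu} analyze ERM that ignores the noise. They allow instance-dependent noise, and their bound pays for the region where the noisy and clean Bayes rules disagree. We know of no earlier accuracy guarantee, or constant-factor error guarantee, that is uniform over $K$ and all invertible noise matrices.

\textbf{The tools} we use have several sources. The expression $2R^\star-(R^\star)^2$ is the many-class limit of the nearest neighbor bound of \citet{cover}. The principle that reversing a channel by Bayes' rule at worst squares the success probability is also that of \citet{barnum}. These results concern one given distribution, whereas we must serve all of $\cQ$ with only $K$ outputs. Lemma~\ref{lem:rank} is the standard trace--rank inequality \citep[see][]{alon}. We apply it after a change of density, in the spirit of \citet{lewis}. Our rounding uses the fact that extremal partitions of unity are linearly independent, as in \citet[Proposition~1.1]{frenkel}. Solving a game by no-regret play follows \citet{freund}. The loop of checks and updates in Appendix~\ref{app:learn} is that of multicalibration and omniprediction \citep{hebert,gopalan}.

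\section{Proof of Theorem \ref{th:square}}\label{app:square}

Let $a(x)\in\Delta_K$ be the posterior of $Y'$ given $X=x$. If $\eta$ is the posterior of $Y$ under $Q\in\cQ$, then $a=E_Q\eta$. The density of class $j$ with respect to $P_X$ is therefore
\begin{equation}\label{eq:linear}
\eta_j/p_j=\theta_j^\top a,\qquad\text{where $\theta_j^\top$ is row $j$ of }(E_Q\operatorname{diag}(p))^{-1}.
\end{equation}
This is the only property of the noise that we use. We first solve a finite problem. It allows ``densities'' with negative values, because these arise in Appendix~\ref{app:learn} when $a$ is replaced by an estimate.

\subsection{A finite problem}

Let $\Omega$ be a finite set with a positive probability mass function $\mu$, and let $\Ex_x,\Ex_z$ denote averages under $\mu$. Fix $b:\Omega\to\Delta_K$, a number $L\ge1$, and $\gamma$ such that $1/\gamma\ge2$ is an integer. Write $u_\pm=\max(\pm u,0)$ and
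\[
B=\{\theta\in[-L,L]^K:\ \Ex_z\,\theta^\top b(z)=1\}.
\]
This set is convex and contains the all-ones vector. A \emph{kernel} is a function $N(x,z)=\theta_x^\top b(z)$ with every $\theta_x\in B$. Thus $|N|\le L$ and $\Ex_zN(x,z)=1$. For a positive function $w$ on $\Omega$, define
\[
\tr N=\Ex_xN(x,x),\quad \ngt N=\Ex_x\Ex_zN(x,z)_-,\quad
\langle N,N'\rangle_w=\Ex_x\Ex_z\Big[N(x,z)N'(x,z)\frac{w(x)}{w(z)}\Big].
\]
For $\vartheta=(\vartheta_1,\dots,\vartheta_K)\in(\reals^K)^K$ put
\begin{equation}\label{eq:g}
g^\vartheta_k(z)=\frac{(\vartheta_k^\top b(z))_+}{\gamma+\sum_l(\vartheta_l^\top b(z))_+}.
\end{equation}
These functions are nonnegative and sum to less than one. Adding the remainder to the first of them gives a classifier $f^\vartheta\ge g^\vartheta$. A \emph{plan} is a finitely supported distribution over tuples $(x_1,\dots,x_K,\vartheta)$ with $x_k\in\Omega$. Its value on a kernel is
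\[
\val(N)=\Ex_{\rm plan}\sum_{k=1}^K\Ex_z\big[N(x_k,z)\,g_k^\vartheta(z)\big].
\]
The point $x_k$ serves to name output $k$: that output will receive the class assigned to $x_k$.

\begin{proposition}\label{pr:core}
With $\operatorname{poly}(|\Omega|,K,L,1/\gamma)$ arithmetic operations one can compute a plan and a list $\cT$ of sets of the form $\{z:\theta^\top b(z)<0\}$ with the following property. If $r\in[0,1]$, $\delta\ge0$, and a kernel $N$ satisfies
\[
\tr N\ge Kr\qquad\text{and}\qquad\Ex_z[N(x,z)\ind_T(z)]\ge-\delta\quad\text{for all }x\in\Omega,\ T\in\cT,
\]
then $\val(N)/K\ge r^2-3\gamma-M\delta$, where $M=5L^2/\gamma^3$.
\end{proposition}

The proof uses three lemmas. The first holds on any probability space, provided $w$ and $1/w$ are bounded.

\begin{lemma}[Trace and rank]\label{lem:rank}
If $G(x,z)=u(x)^\top b(z)$ for a bounded $\reals^K$-valued function $u$, then $\langle G,G\rangle_w\ge(\tr G)^2/K$.
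\end{lemma}

\begin{proof}
Let $\phi_1,\dots,\phi_q$, with $q\le K$, be an orthonormal basis of the span of the coordinates of $b$ for the inner product $\Ex[\phi\phi'/w]$. Write $G(x,z)=\sum_ic_i(x)\phi_i(z)$, so that $\langle G,G\rangle_w=\sum_i\Ex[c_i^2w]$. By Cauchy--Schwarz,
\[
|\tr G|\le\sum_i|\Ex[c_i\phi_i]|\le\sum_i\Ex[c_i^2w]^{1/2}\le\sqrt{K\langle G,G\rangle_w}.\qedhere
\]
\end{proof}

\begin{lemma}[Reversal and rounding]\label{lem:reverse}
For every kernel $N$ one can compute, with polynomially many operations, a function $w:\Omega\to[\gamma,L]$ and a plan such that every kernel $N'$ satisfies
\[
\val(N')\ge(1-\gamma)\langle N',N\rangle_w-\frac{4L^2}{\gamma}\ngt N .
\]
\end{lemma}

\begin{proof}
\emph{The weight.} Let $n(x)=\Ex_zN(x,z)_-$ and $N^\sharp(x,z)=N(x,z)_+/(1+n(x))$. Then $0\le N^\sharp\le L$, $\Ex_zN^\sharp(x,z)=1$, and $\Ex_z|N(x,z)-N^\sharp(x,z)|=2n(x)$. Let $w$ solve the linear system
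\begin{equation}\label{eq:stationary}
w(z)=\gamma+(1-\gamma)\,\Ex_x[w(x)N^\sharp(x,z)].
\end{equation}
The right side is a contraction of $L^1(\mu)$ that preserves probability densities. So the solution is unique, $\Ex w=1$, and $\gamma\le w\le L$.

\emph{The plan.} Put $R_x(z)=(1-\gamma)\mu(x)w(x)N(x,z)$, and consider
\[
C=\Big\{t\in[0,\infty)^\Omega:\ \sum_xt_xR_x=\sum_xR_x\Big\}.
\]
This polyhedron contains the all-ones vector. It is bounded because $\Ex_zR_x(z)>0$ for every $x$. At a vertex $t$, the functions $R_x$ with $t_x>0$ are linearly independent, since otherwise $t$ could be perturbed in both directions. They lie in the span of the coordinates of $b$, so there are at most $K$ of them.

By Carath\'eodory's theorem there is a random vertex $t$, taking at most $|\Omega|+1$ values, with $\Ex_t t_x=1$ for all $x$. The usual proof by Gaussian elimination computes it with polynomially many operations. List the support of $t$ as $x_1,x_2,\dots$, and choose $\vartheta_k$ with $\vartheta_k^\top b=t_{x_k}R_{x_k}$. Fill any remaining positions with $\vartheta_k=0$ and arbitrary points. This defines the plan.

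\emph{The value.} Index the functions \eqref{eq:g} by $x$, so that
\[
g_x=t_x(R_x)_+/Z,\qquad Z=\gamma+\sum_xt_x(R_x)_+ .
\]
Let $U=\sum_xt_x(R_x)_-$ and $c=\Ex_x[w(x)n(x)]\le L\ngt N$. Then $\Ex_t\Ex_zU\le c$. Since $t\in C$, we have $Z=\gamma+\sum_xR_x+U$. Comparing this with \eqref{eq:stationary} gives
\[
|Z(z)-w(z)|\le U(z)+\Ex_x\big[w(x)|N(x,z)-N^\sharp(x,z)|\big],
\]
so $\Ex_t\Ex_z|Z-w|\le3c$. At every $z$,
\[
\sum_x\Big|g_x-\frac{t_xR_x}{w}\Big|\le(Z-\gamma)\Big|\frac1Z-\frac1w\Big|+\frac Uw\le\frac{|Z-w|+U}{\gamma}.
\]
As $|N'|\le L$, replacing $g_x$ by $t_xR_x/w$ changes $\val(N')$ by at most $4Lc/\gamma\le4L^2\ngt N/\gamma$. After the replacement the value is
\[
\Ex_t\sum_xt_x\,\Ex_z\big[N'(x,z)R_x(z)/w(z)\big]=(1-\gamma)\langle N',N\rangle_w.\qedhere
\]
\end{proof}

Different models have different Bayes accuracies. To treat them together we use the tangent lines $r\mapsto2\lambda r-\lambda^2$ of the parabola, for $\lambda$ in the grid $I=\{\gamma,2\gamma,\dots,1\}$.

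\begin{lemma}[Response to a mixture]\label{lem:response}
Given a probability vector $(\pi_\lambda)_{\lambda\in I}$ and kernels $(N_\lambda)_{\lambda\in I}$, one can compute, with polynomially many operations, a plan such that
\[
\sum_\lambda\pi_\lambda\Big[\val(N_\lambda)-(1-\gamma)(2\lambda\tr N_\lambda-K\lambda^2)+M\ngt N_\lambda\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\sum_\lambda\pi_\lambda\lambda^2\ge\gamma^2$ and $\bar n=\sum_\lambda\pi_\lambda\ngt N_\lambda$. Define
\[
N=\frac1\Lambda\sum_\lambda\pi_\lambda\lambda^2N_\lambda,\qquad G=\sum_\lambda\pi_\lambda\lambda N_\lambda .
\]
Then $N$ is a kernel, and $\ngt N\le\bar n/\gamma^2$ by convexity. Take $w$ and the plan from Lemma~\ref{lem:reverse} applied to $N$. This gives
\begin{equation}\label{eq:resp}
\sum_\lambda\pi_\lambda\val(N_\lambda)\ge(1-\gamma)\sum_\lambda\pi_\lambda\langle N_\lambda,N\rangle_w-\frac{4L^2}{\gamma^3}\bar n .
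\end{equation}
For $u,v\in[-L,L]$ we have $uv\ge-L(u_-+v_-)$. Also $w(x)/w(z)\le L/\gamma$. Hence
\[
\langle N_\lambda,N_{\lambda'}\rangle_w\ge-\frac{L^2}\gamma(\ngt N_\lambda+\ngt N_{\lambda'}).
\]
We symmetrize in $\lambda,\lambda'$, and then use this bound and Lemma~\ref{lem:rank}:
\begin{align*}
\sum_\lambda\pi_\lambda\langle N_\lambda,N\rangle_w
&=\frac1\Lambda\sum_{\lambda,\lambda'}\pi_\lambda\pi_{\lambda'}\Big(\lambda\lambda'+\frac{(\lambda-\lambda')^2}2\Big)\langle N_\lambda,N_{\lambda'}\rangle_w\\
&\ge\frac{\langle G,G\rangle_w}\Lambda-\frac{L^2}{\gamma^3}\bar n
\ \ge\ \frac{(\tr G)^2}{K\Lambda}-\frac{L^2}{\gamma^3}\bar n
\ \ge\ 2\tr G-K\Lambda-\frac{L^2}{\gamma^3}\bar n .
\end{align*}
Since $2\tr G-K\Lambda=\sum_\lambda\pi_\lambda(2\lambda\tr N_\lambda-K\lambda^2)$, substitution into \eqref{eq:resp} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:core}]
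We use the regret bound for projected online gradient descent \citep{zinkevich}. On a compact convex set of diameter $D$, for any sequence of $S$ affine losses with gradient norms at most $H$, step size $D/(H\sqrt S)$ gives average regret at most $DH/\sqrt S$.

In round $s=1,\dots,S$ we hold a probability vector $\pi^s$ on $I$ and kernels $N^s_\lambda$, represented as points of $B^\Omega$. Lemma~\ref{lem:response} supplies a plan, with value function $\val_s$. Define
\[
\ell_s(\lambda,N)=\val_s(N)-(1-\gamma)(2\lambda\tr N-K\lambda^2)-M\,\Ex_x\Ex_z\big[N(x,z)\ind\{N_\lambda^s(x,z)<0\}\big].
\]
The lemma says that $\sum_\lambda\pi^s_\lambda\ell_s(\lambda,N_\lambda^s)\ge0$. Update each $N_\lambda^s$ by a gradient step for the affine loss $\ell_s(\lambda,\cdot)$. Update $\pi^s$ by a gradient step for the loss $\pi\mapsto\sum_\lambda\pi_\lambda\ell_s(\lambda,N_\lambda^s)$.

The set $B^\Omega$ has diameter at most $2L\sqrt{K|\Omega|}$. The gradient of $\ell_s(\lambda,\cdot)$ has $\ell_1$ norm at most $3+M$, and $|\ell_s|\le K+L(3+M)$. So a polynomial number $S$ of rounds makes every average regret at most $\gamma/2$. Each projection is onto the intersection of a box and a hyperplane, and can be computed by sorting. For every $\lambda\in I$ and every kernel $N$ we obtain
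\[
0\le\frac1S\sum_s\sum_{\lambda'}\pi^s_{\lambda'}\ell_s(\lambda',N^s_{\lambda'})
\le\frac1S\sum_s\ell_s(\lambda,N_\lambda^s)+\frac\gamma2
\le\frac1S\sum_s\ell_s(\lambda,N)+\gamma .
\]
Output the uniform mixture of the $S$ plans. Let $\cT$ list the sets $\{z:N_\lambda^s(x,z)<0\}$ for all $s,\lambda,x$. For $N$ as in the proposition, the last display gives
\[
\val(N)\ge(1-\gamma)K(2\lambda r-\lambda^2)-M\delta-\gamma .
\]
Choose $\lambda\in I$ with $|\lambda-r|\le\gamma$. Then $(1-\gamma)(2\lambda r-\lambda^2)\ge(1-\gamma)(r^2-\gamma^2)\ge r^2-2\gamma$. Dividing by $K$ finishes the proof.
\end{proof}

\subsection{General feature spaces}

\begin{proof}[Proof of Theorem \ref{th:square}]
Choose $\gamma\le\eps/4$ with $1/\gamma\ge2$ an integer. Let $V\subset L^1(P_X)$ be the span of the coordinates of $a$. The probability densities in $V$ form a bounded subset of a finite-dimensional space. So there is $L\ge1$, depending only on $P_{X,Y'}$, such that each of them equals $\theta^\top a$ almost surely for some $\theta\in[-L,L]^K$.

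Partition $\cX$ into finitely many measurable cells, on each of which the values of $a$ have $\ell_1$ diameter at most $\gamma/L$. Let $\Omega$ be the set of cells of positive probability, $\mu$ their probabilities, and $b$ the conditional mean of $a$ on each cell. Take the plan from Proposition~\ref{pr:core}. Let $\Pi$ be the law of $f^\vartheta$, regarded as a classifier on $\cX$ that is constant on cells.

Fix $Q\in\cQ$. By \eqref{eq:linear} its class densities lie in $V$, so they can be written as $\theta_j^\top a$ with $\theta_j\in[-L,L]^K$. Their cell averages $\theta_j^\top b$ are nonnegative, have mean one, and differ from $\theta_j^\top a$ by at most $\gamma$. Let $h(x)$ maximize $\theta_j^\top b(x)$ over $j$, and put $N(x,z)=\theta_{h(x)}^\top b(z)$. This is a nonnegative kernel, and
\[
\tr N=\Ex\max_j\theta_j^\top b\ \ge\ \Ex\max_j\theta_j^\top a-\gamma=KA_Q^\star-\gamma .
\]
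Apply Proposition~\ref{pr:core} with $\delta=0$ and $r=A_Q^\star-\gamma/K$. This $r$ lies in $[0,1]$ because $A_Q^\star\ge1/K$. With the names $\sigma(k)=h(x_k)$ we have $Q_{\sigma(k)}(f_k^\vartheta)\ge\Ex_z[N(x_k,z)g_k^\vartheta(z)]$. Therefore
\[
\Ex_{f\sim\Pi}\,\bar A_Q(f)\ge\val(N)/K\ge r^2-3\gamma\ge(A_Q^\star)^2-4\gamma.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:learn}}\label{app:learn}

We maintain a function $b:\cX\to\Delta_K$ as a substitute for $a$. It need only agree with $a$ on the averages that enter Proposition~\ref{pr:core}. Set
\[
\gamma=\frac1{\lceil5/\eps\rceil},\qquad\delta=\frac{\gamma^4}{20L^2},\qquad\alpha=\frac\delta{4KL}.
\]

\paragraph{Tests.} Given $b$, let $\cG_b$ consist of the sets $\{h=j\}$, for $h\in\cH$ and $j\in[K]$, and the sets
\[
\Big\{x:\ c_0+\sum_{l=1}^Kc_l\,(\vartheta_l^\top b(x))_+>0\Big\},\qquad c_l\in\reals,\ \vartheta_l\in\reals^K .
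\]
ReLU networks of fixed depth with $W$ parameters have VC dimension $O(W\log W)$ \citep{bartlett}. So the second family has VC dimension $O(K^2\log K)$. A \emph{test} is an average of indicators of sets in $\cG_b$. The constant $1$ and the functions $\ind\{\theta^\top b<0\}$ are tests. So is $g_k^\vartheta=\int_0^1\ind\{g_k^\vartheta>u\}\,du$, defined on all of $\cX$ by \eqref{eq:g}.

Let $\hEx$ denote the average over a fresh sample of size
\[
n_0=O\big(\alpha^{-2}\big(d+K^2\log K+\log(1/(\alpha\beta))\big)\big).
\]
Conditionally on $b$, uniform convergence for VC classes with a fixed bounded multiplier shows that, with probability at least $1-\beta\alpha^2/5$, all labels $y$ and all tests $t$ satisfy
\begin{equation}\label{eq:uc}
\big|(\hEx-\Ex)[\ind\{Y'=y\}t(X)]\big|\le\alpha/4,\qquad\big|(\hEx-\Ex)[b_y(X)t(X)]\big|\le\alpha/4 .
\end{equation}

\paragraph{The algorithm.} Start with $b\equiv(1/K,\dots,1/K)$. Repeat the following phase at most $\lfloor4/\alpha^2\rfloor+1$ times, and return an arbitrary classifier if no phase produces an output.
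\begin{enumerate}
\item Draw $n_0$ fresh samples. Apply Proposition~\ref{pr:core} with $\Omega$ the set of sample indices, $\mu$ uniform, the current $b$, and $2L$ in place of $L$. The resulting sets $T\in\cT$ and functions $g_k^\vartheta$ extend to $\cX$ through their formulas.
\item For every $y$, check whether
\begin{equation}\label{eq:check}
\big|\hEx[(\ind\{Y'=y\}-b_y(X))\,t(X)]\big|\le\alpha
\end{equation}
holds for the following tests: $t=1$; all $\ind_T$ with $T\in\cT$; all $g_k^\vartheta$ in the support of the plan; and all $\ind\{h=j\}$ with $h\in\cH$ and $j\in[K]$. The last family takes $2K^2$ oracle calls, one for each $y$, $j$ and sign.
\item If all checks pass, output the law $\Pi$ of $f^\vartheta$ under the plan. Otherwise take a violating pair $(y,t)$, and let $\xi\in\{\pm1\}$ be the sign of its average in \eqref{eq:check}. Replace $b(x)$ by the Euclidean projection of $b(x)+\xi\frac\alpha2t(x)e_y$ onto $\Delta_K$, where $e_y$ is the $y$th coordinate vector.
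\end{enumerate}
The numbers of samples, operations and oracle calls are as claimed. With probability at least $1-\beta$, \eqref{eq:uc} holds in every phase. We work on this event.

\paragraph{Termination.} At an update, \eqref{eq:uc} gives $\xi\,\Ex[(a_y-b_y)t]\ge\alpha/2$. Projection onto $\Delta_K$ does not increase the distance to $a(x)$. So $\Ex\|a-b\|_2^2$ decreases by at least $\alpha^2/2-\alpha^2/4=\alpha^2/4$. It is initially at most one. Hence there are at most $4/\alpha^2$ updates, and some phase passes all its checks.

\paragraph{Accuracy.} Consider that phase, and let $\theta_j\in[-L,L]^K$ be as in \eqref{eq:linear}. Then $Q_j(t)=\sum_y\theta_{jy}\Ex[\ind\{Y'=y\}t(X)]$. By \eqref{eq:uc} and \eqref{eq:check}, every checked test satisfies
\[
\big|\hEx[(\theta_j^\top b)\,t]-Q_j(t)\big|\le KL(\alpha+\alpha/4)\le\delta/2 .
\]
Taking $t=1$ shows that $c_j=1-\hEx[\theta_j^\top b]$ has $|c_j|\le\delta/2$. Let $\tilde\theta_j$ be obtained by adding $c_j$ to each coordinate of $\theta_j$. Then $\tilde\theta_j\in[-2L,2L]^K$, $\hEx[\tilde\theta_j^\top b]=1$, and
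\begin{equation}\label{eq:transfer}
\big|\hEx[(\tilde\theta_j^\top b)\,t]-Q_j(t)\big|\le\delta\qquad\text{for every checked test }t .
\end{equation}

Fix $h\in\cH$. We may assume $A_Q(h)\ge\delta$, since otherwise $A_Q(h)^2-\eps<0$. Consider the kernel $N(x,z)=\tilde\theta_{h(x)}^\top b(z)$ on the sample. We apply \eqref{eq:transfer} three times.
\begin{itemize}
\item With $t=\ind\{h=j\}$, summing over $j$, it gives $\tr N\ge K(A_Q(h)-\delta)$.
\item With $t=\ind_T$, it gives $\Ex_z[N(x,z)\ind_T(z)]\ge-\delta$ for all $x$ and all $T\in\cT$.
\item With $t=g_k^\vartheta$ and the names $\sigma(k)=h(x_k)$, it gives $\Ex_{f\sim\Pi}\bar A_Q(f)\ge\val(N)/K-\delta$.
\end{itemize}
Proposition~\ref{pr:core} now yields
\[
\Ex_{f\sim\Pi}\,\bar A_Q(f)\ge(A_Q(h)-\delta)^2-3\gamma-\frac{20L^2\delta}{\gamma^3}-\delta\ge A_Q(h)^2-3\delta-4\gamma\ge A_Q(h)^2-\eps .
\]
As $h\in\cH$ was arbitrary, the theorem follows. \qed

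\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\paragraph{The models.} Index the labels by pairs $(l,u)$ with $l\in[m]$ and $u\in[n_l]$, and call $l$ the group of the label. Let $X=(X_1,\dots,X_m)$ have independent coordinates, with $X_l$ uniform on $[n_l]$. Put $r_l=n_l/K$ and $\tau=1/K$, and define
\[
\zeta_{(l,u)}(x)=r_l\ind\{x_l=u\},\qquad a_{(l,u)}(x)=\tau\zeta_{(l,u)}(x)+\frac{1-\tau}K .
\]
Both $\zeta$ and $a$ give total probability $r_l$ to group $l$ at every $x$. All their coordinates have mean $1/K$.

In model $Q^i$, the clean posterior $\eta^i$ equals $\zeta$ on group $i$ and equals $a$ on the other groups. Its prior is therefore uniform. The noise leaves labels outside group $i$ unchanged. A label in group $i$ is kept with probability $\tau$, and is otherwise redrawn uniformly from group $i$.

The noisy posterior is then $a$ in every model, so the models share one observable law. The noise matrix has determinant $\tau^{n_i-1}>0$, and each diagonal entry is strictly the largest in its row and column. Since $a_{(l,u)}\le2/K\le r_i$, we have $\max_y\eta_y^i(x)=r_i$ for all $x$. Hence $A^\star_{Q^i}=r_i$.

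\paragraph{The bound.} Let $f$ have $J$ outputs, and let $\sigma_i$ be its best naming under $Q^i$. Set $c_{ik}=u$ if $\sigma_i(k)=(i,u)$, and choose $c_{ik}\in[n_i]$ arbitrarily if $\sigma_i(k)$ lies in another group. In both cases
\[
\eta^i_{\sigma_i(k)}(x)\le2/K+r_i\ind\{x_i=c_{ik}\}.
\]
Let $s_k(x)=\sum_i\ind\{x_i=c_{ik}\}$. The prior is uniform, so $\bar A_{Q^i}(f)=\Ex\sum_kf_k\,\eta^i_{\sigma_i(k)}$. Therefore
\[
\sum_i\frac{\bar A_{Q^i}(f)}{r_i}\le\sum_i\frac2{n_i}+\Ex\sum_kf_k(X)s_k(X).
\]
Every integer $s\ge0$ satisfies $s\le1+\binom s2$. By independence of the coordinates,
\[
\Ex\sum_kf_k(X)s_k(X)\le1+\sum_k\Ex\binom{s_k(X)}2=1+J\sum_{i<l}\frac1{n_in_l}.
\]
This proves \eqref{eq:lower}. \qed

\section{Technical results}\label{app:technical}

\begin{proof}[Proof of Proposition \ref{pr:perm}(i)]
Let $\sigma$ attain \eqref{eq:named}, and let $S$ be its range. For $j\in S$ put $n_j=|\sigma^{-1}(j)|$ and $u_j=\sum_{k\in\sigma^{-1}(j)}Q_j(f_k)\in[0,1]$. Then $\sum_Sn_j=K$ and $\sum_Su_j=K\bar A_Q(f)$. For each $j\in S$ keep the best output named $j$, and extend this matching to a permutation. This gives $K\bar A^{\perm}_Q(f)\ge\sum_Su_j/n_j$.

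For the first claim, use $u_j/n_j\ge u_j-(n_j-1)/2$ and $\sum_S(n_j-1)=K-|S|\le K-\sum_Su_j$. For the second, Cauchy--Schwarz gives $\sum_Su_j/n_j\ge\sum_Su_j^2/n_j\ge(\sum_Su_j)^2/K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:perm}(ii)]
By \eqref{eq:linear}, the posteriors of the models in $\cQ(K,p)$ form a bounded subset of a finite-dimensional space. Choose finitely many models whose posteriors form an $\eps/4$-net in the essential supremum norm. Replacing a model by a net point within that distance changes every accuracy by at most $\eps/4$, and the cube of the Bayes accuracy by at most $3\eps/4$. So it suffices to prove the claim on the net with $\eps=0$.

For a model $u$ in the net, let $\eta^u$ be its posterior, $f_u$ its Bayes classifier, and $m_u=\max_j\eta^u_j$. Put
\[
g(u,v)=\bar A^{\perm}_u(f_v),\qquad\lambda_u=\Ex\,m_u^{3/2},\qquad N_u(x,z)=K\sqrt{m_u(x)}\ \eta^u_{f_u(x)}(z).
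\]
Here all averages are under $P_X$. Then $\tr N_u=K\lambda_u$, and $\lambda_u^2\ge(A_u^\star)^3>0$ by Jensen's inequality.

For two models $u,v$, the matrix $W_{jk}=K\,\Ex[\eta_j^u\eta_k^v]$ is doubly stochastic, because both priors are uniform. By Birkhoff's theorem it is an average of permutation matrices. Hence
\[
\Ex[m_uW_{f_u,f_v}]\le\sum_{j,k}W_{jk}\,\Ex[\eta^u_j\ind\{f_v=k\}]\le g(u,v),
\]
and likewise $\Ex[m_vW_{f_u,f_v}]\le g(v,u)$. With $w\equiv1$, Cauchy--Schwarz gives
\[
\langle N_u,N_v\rangle_w=K\,\Ex\big[\sqrt{m_um_v}\,W_{f_u,f_v}\big]\le K\sqrt{g(u,v)g(v,u)} .
\]

Let $\pi$ be any distribution on the net. Put $\Lambda=\sum_u\pi_u\lambda_u^2$ and $G=\sum_u\pi_u\lambda_uN_u$, so that $\tr G=K\Lambda$. By \eqref{eq:linear}, Lemma~\ref{lem:rank} applies to $G$ with $b=a$. Symmetrizing in $u,v$ and using the inequality of arithmetic and geometric means, we get
\[
\sum_{u,v}\pi_u\pi_v\lambda_v^2\,g(u,v)\ge\sum_{u,v}\pi_u\pi_v\lambda_u\lambda_v\sqrt{g(u,v)g(v,u)}\ge\frac{\langle G,G\rangle_w}K\ge\Lambda^2 .
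\]
Thus the distribution $\nu_v=\pi_v\lambda_v^2/\Lambda$ satisfies $\sum_{u,v}\pi_u\nu_v\,(g(u,v)-\lambda_u^2)\ge0$. By von Neumann's minimax theorem there is a single $\nu$ with $\sum_v\nu_vg(u,v)\ge\lambda_u^2$ for all $u$. Draw $Q'$ from this $\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:imbalance}]
The misclassification probability of any classifier lies between $K\min_jp_j$ and $K\max_jp_j$ times its balanced error. With Theorem~\ref{th:square}, this gives the first claim.

For the second, let $X$ be uniform on $\{\pm1\}^2$. The first model has posterior
\[
\eta^1(x)=\Big(\frac{1-\delta-\delta x_2+(1-2\delta)x_1}2,\ \ \frac{1-\delta-\delta x_2-(1-2\delta)x_1}2,\ \ \delta(1+x_2)\Big),
\]
and the second has $\eta^2(x_1,x_2)=\eta^1(x_2,-x_1)$. Both are probability vectors with mean $p$. In model $i$, predicting from the sign of $x_i$ has error $3\delta/2$.

Write $\eta^i(x)=F_i(1,x_1,x_2)^\top$. The matrices $F_i$ are invertible and have equal determinants, and the first row of $F_i^{-1}$ is $(1,1,1)$. For $s>0$ define the invertible matrix $C_s$ by
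\[
C_s(1,x_1,x_2)^\top=\big(\tfrac13+sx_1,\ \tfrac13+sx_2,\ \tfrac13-sx_1-sx_2\big)^\top .
\]
The columns of $E_i=C_sF_i^{-1}$ sum to one, and all entries tend to $1/3$ as $s\to0$. For small $s$, these are invertible noise matrices with $E_1\eta^1=E_2\eta^2$. Their determinants are equal, and can be made positive by exchanging two noisy labels if necessary.

For each model $i$ and label $y$ there is a sign $c$ such that $\eta_y^i(x)\le2\delta+\ind\{x_i=c\}$ for all $x$. So a naming for each model attaches a pair of signs to each of the three outputs of a classifier. One of the four points of $\{\pm1\}^2$ differs from all three pairs, and at that point every output matches at most one coordinate. The two accuracies therefore sum to at most $4\delta+2-1/4$. Their average error is at least $1/8-2\delta$.
\end{proof}

\end{document}
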